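# α-Exceptional Families of Elements and the Gap between Feasibility and Solvability for Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absence of an $\alpha$-exceptional family of elements is a known test for the feasibility of a complementarity problem. We ask when a problem without solutions can pass this test. For a closed pointed convex cone $K\subset R^n$, we prove that some continuous function gives such a problem if and only if $\alpha$ exceeds an explicit constant $\tau(K)$. This constant is infinite exactly when $K\subseteq K^*$, and equals $\tan^2\theta$ for a circular cone of obtuse aperture $\theta$. Affine and pseudomonotone functions never give such a problem, and the companion test for completely continuous fields in Hilbert space coincides with the usual test for solvability. We then add one condition to the definition. For $f(x)=Mx+q$ with $M$ symmetric and copositive on a polyhedral cone, and for $\alpha>0$ with $\alpha\|M\|<1$, the resulting test is necessary and sufficient for feasibility, whether or not the problem is solvable.

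**Key words:** Exceptional family of elements, Complementarity problem, Feasibility, Solvability, Maximal angle of a cone, Copositive matrix

## 1. Introduction

A complementarity problem may have feasible points and no solution, even when it is linear or monotone (see [1, 9]). Solvability is often proved by excluding an exceptional family of elements (in short, EFE), a method due to Smith [13] and to Isac, Bulavski and Kalashnikov [4]. Isac [3] modified this notion in order to study feasibility on cones with $K^*\subseteq K$. Huang, Gao and Huang [2] introduced two variants for arbitrary closed pointed convex cones, and obtained the following results (the definitions are recalled in Section 2).

THEOREM A [2, Theorem 3.1]. *Let $f:R^n\to R^n$ be continuous. If $f$ has no $\alpha$-EFE for some $\alpha\ge0$, then $NCP(f,K,R^n)$ is feasible.*

THEOREM B [2, Theorem 3.3]. *Let $f(x)=x/\beta-T(x)$ on a Hilbert space $H$, where $\beta>0$ and $T$ is completely continuous. If $f$ has no $(\alpha,\beta)$-EFE for some $\alpha\in[0,\beta)$, then $NCP(f,K,H)$ is feasible.*

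Feasibility alternatives were later developed for set-valued implicit problems by Zhong, Wang and Fan [14]. Necessary and sufficient conditions have been studied for ordinary and regular exceptional families, which concern solvability (see [5, 6]).

The absence of an ordinary EFE already gives a solution. It is therefore natural to ask: *can a problem without solutions satisfy the hypothesis of Theorem A or Theorem B?* Theorem 3.2 of [2] asserts that every feasible but unsolvable problem in $R^n$ satisfies the hypothesis of Theorem A for some $\alpha>0$. This does not follow from Theorem A, since a feasible problem may have an $\alpha$-EFE, and we shall see that it is false.

In this paper we answer the question. Such a problem exists for Theorem A if and only if $\alpha>\tau(K)$, where $\tau(K)$ is an explicit constant (Theorem 3.1). Thus "feasible" can be replaced by "solvable" in Theorem A exactly when $\alpha\le\tau(K)$. This includes every $\alpha$ on the orthant, the Lorentz cone and the semidefinite cone (Theorem 3.2). The replacement is also valid for every cone and every $\alpha$ if $f$ is $K^*$-concave or pseudomonotone (Theorem 3.3), and it is always valid in Theorem B (Theorem 3.6).

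We also show how to obtain a test which does separate feasibility from solvability. The proof of Theorem A yields a cone membership which is not recorded in the definition of an $\alpha$-EFE. When it is restored, the test recognizes unsolvable linear problems on every cone of dimension at least two (Theorem 3.5). For small $\alpha>0$, it characterizes the feasibility of symmetric copositive linear problems on polyhedral cones (Theorem 3.4).

The constant $\tau(K)$ is related to the maximal angle of a cone, studied by Iusem and Seeger [7]. Recently, Németh [11] used this angle to measure the failure of an order property of the projection which characterizes $K\subseteq K^*$, and derived existence theorems by comparison arguments.

## 2. Preliminaries

Throughout, $K\ne\{0\}$ is a closed pointed convex cone in a real Hilbert space $H$, $K^*$ is its dual cone, and $f:H\to H$ is continuous. Except in Definition 2.3 and Theorem 3.6, we take $H=R^n$. We write $s^+=\max\{s,0\}$.

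A pair $(x,y)$ is *complementary* if $x\in K$, $y\in K^*$ and $\langle x,y\rangle=0$. The problem $NCP(f,K,H)$ asks for $x$ such that $(x,f(x))$ is complementary. It is *feasible* if $f(K)$ meets $K^*$, and *strictly feasible* if $f(K)$ meets $\operatorname{int}K^*$.

The projection $P_K$ is continuous, monotone and positively homogeneous. By Moreau's theorem [10],

$(P_1)$ $p=P_Ky$ if and only if $(p,p-y)$ is complementary.

Hence

$(P_2)$ $\langle y,P_Ky\rangle=\|P_Ky\|^2$, and $\langle z,y\rangle\le\langle z,P_Ky\rangle$ for all $z\in K$.

Monotonicity and homogeneity give, for all $u,w\in H$, $s\ge0$ and $t\in R$,

$(P_3)$ $t\,[\langle w,P_K(su+tw)\rangle-s\langle w,P_Ku\rangle]\ge0$.

For fixed $\alpha\ge0$, put

$$w(x,\eta)=f(x)+\eta x,\qquad v(x,\eta)=(1+\eta)x-\alpha P_Kf(x),\qquad \varphi(x,\eta)=\langle w(x,\eta),v(x,\eta)\rangle .$$

DEFINITION 2.1 ([2, 4]). A point $x\in K\setminus\{0\}$ is *exceptional*, with multiplier $\eta>0$, if $(x,w(x,\eta))$ is complementary. It is *$\alpha$-exceptional*, with multiplier $\eta>0$, if

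$$w(x,\eta)\in K^*,\qquad \varphi(x,\eta)=0 .$$

An EFE (respectively, an $\alpha$-EFE) is a family $\{x^r\}_{r>0}$ of such points with $\|x^r\|\to\infty$ as $r\to\infty$.

DEFINITION 2.2. An $\alpha$-exceptional point $x$ with multiplier $\eta$ is *fully $\alpha$-exceptional* if also $v(x,\eta)\in K$. A *full $\alpha$-EFE* is a family of such points with $\|x^r\|\to\infty$.

DEFINITION 2.3 ([2]). Let $f(x)=x/\beta-T(x)$ and $0\le\alpha<\beta$. A family $\{x^r\}_{r>0}\subset K$ with $\|x^r\|\to\infty$ is an *$(\alpha,\beta)$-EFE* if for each $x=x^r$ there is $t>0$ such that

$$tx+\beta f(x)\in K^*,\qquad \langle tx+\beta f(x),(1+t)x-\alpha P_KT(x)\rangle=0. \tag{2.1}$$

REMARK 2.1. A family of any of these kinds exists if and only if the corresponding set of points is unbounded. If $x$ is exceptional with multiplier $\eta$, then

$$\varphi(x,\eta)=-\alpha\langle w(x,\eta),P_Kf(x)\rangle\le0. \tag{2.2}$$

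We shall use Schaefer's theorem [12]: a completely continuous $g:H\to H$ has a fixed point if the set of all $x$ satisfying $(1+\eta)x=g(x)$ for some $\eta>0$ is bounded. The next lemma is what the proof of Theorem A in [2] actually gives.

LEMMA 2.1. *If $f$ has no full $\alpha$-EFE, then $(x-\alpha P_Kf(x),f(x))$ is complementary for some $x\in K$. In particular, the problem is feasible. For $\alpha=0$ this says that a problem without EFE is solvable.*

*Proof.* The function $g(x)=\alpha P_Kf(x)+P_K[x-f(x)-\alpha P_Kf(x)]$ is continuous and takes values in $K$. For $\eta\ge0$, the equation $(1+\eta)x=g(x)$ reads $v=P_K(v-w)$, where $v=v(x,\eta)$ and $w=w(x,\eta)$. By $(P_1)$, it holds if and only if $(v,w)$ is complementary. Now apply Schaefer's theorem. □

## 3. Main Results

We begin with the constant which governs Theorem A.

DEFINITION 3.1. A complementary pair $(a,u)$ is *obtuse* if $a+u\notin K^*$. With $\inf\emptyset=+\infty$, let

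$$\tau(K)=\inf\left\{\frac{\|a\|^2}{\langle a+u,P_Ku\rangle}:\ (a,u)\text{ is obtuse},\ P_Ku\ne0\right\}.$$

REMARK 3.1. An obtuse pair has $a\neq0$. By $(P_2)$,

$$\langle a+u,P_Ku\rangle=\|P_Ku\|^2+\langle a,P_Ku\rangle,\qquad \langle a,P_Ku\rangle\ge0 .$$

So the denominators are positive, and $\alpha\le\tau(K)$ means that $\alpha\langle a+u,P_Ku\rangle\le\|a\|^2$ for every obtuse pair.

THEOREM 3.1. *Let $K\subset R^n$ and $\alpha\ge0$. The following are equivalent:*

(i) *$\alpha\le\tau(K)$;*

(ii) *for every continuous $f$, each exceptional point is $\alpha$-exceptional;*

(iii) *for every continuous $f$ without $\alpha$-EFE, $NCP(f,K,R^n)$ is solvable.*

*Moreover, for each $\alpha_0>\tau(K)$ there is a continuous $f$ whose problem is feasible but unsolvable, and which has no $\alpha$-EFE for any $\alpha\ge\alpha_0$.*

*Proof.* Assume (i). Let $x$ be exceptional with multiplier $\eta$, and put $u=w(x,\eta)$ and $w_t=u+tx=w(x,\eta+t)$. Since $\langle u,x\rangle=0$,

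$$\varphi(x,\eta+t)=t(1+\eta+t)\|x\|^2-\alpha\langle w_t,P_Kf(x)\rangle. \tag{3.1}$$

This is nonpositive at $t=0$ and tends to $+\infty$ with $t$, so it has a zero $t\ge0$. It suffices to show that $w_t\in K^*$.

Otherwise $t>0$ and $(tx,u)$ is obtuse. We have $f(x)=(1+\eta/t)u-(\eta/t)w_t$. By $(P_3)$ and Remark 3.1,

$$\alpha\langle w_t,P_Kf(x)\rangle\le\Big(1+\frac\eta t\Big)\alpha\langle w_t,P_Ku\rangle\le t(t+\eta)\|x\|^2 .$$

Then (3.1) is at least $t\|x\|^2>0$, a contradiction. This proves (ii). By Lemma 2.1, (ii) implies (iii).

It remains to prove the last assertion, which also shows that (iii) implies (i). Choose an obtuse pair $(a,u)$ with

$$\|a\|=1,\qquad \alpha_0\langle a+u,P_Ku\rangle>1, \tag{3.2}$$

and choose $z\in K$ with $\langle a+u,z\rangle<0$. Then $\langle a,z\rangle<0$. Put

$$\ell(x)=\big\|x-\|x\|a\big\|,\qquad \chi=(1-\ell)^+,\qquad h=(2-\ell)^+(\langle a,x\rangle^+)^2,\qquad \kappa=\frac1{1+\|x\|},$$

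and define

$$f(x)=\kappa x-\chi a+h\,[u+(1-\chi)a].$$

We first show that the problem is unsolvable. Write $f(x)=\kappa x+hu-\mu a$, where $\mu=\chi-h(1-\chi)$. Since $f(0)=-a\notin K^*$, a solution $x$ would be nonzero. From $\langle f(x),x\rangle=0$ and $\langle f(x),a\rangle\ge0$ we would get

$$\mu\langle a,x\rangle\ge\kappa\|x\|^2>0,\qquad \kappa\langle a,x\rangle\ge\mu. \tag{3.3}$$

If $\langle a,x\rangle\le0$, then $\mu=\chi\ge0$, contrary to the first inequality. Hence $\langle a,x\rangle>0$, and (3.3) gives $\langle a,x\rangle^2\ge\|x\|^2$. Thus $x=\|x\|a$ and $\mu=1>\kappa\|x\|$, contrary to the second inequality.

Now let $\alpha\ge\alpha_0$. Suppose that $x_k$ is $\alpha$-exceptional with multiplier $\eta_k$, and that $r_k=\|x_k\|\to\infty$. If $x\in K$, $\ell(x)\ge2$ and $\|x\|\ge\alpha$, then $f(x)=\kappa x$ and

$$\varphi(x,\eta)=(\kappa+\eta)(1+\eta-\alpha\kappa)\|x\|^2>0\qquad(\eta>0).$$

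So $\ell(x_k)<2$ for large $k$, and $d_k=x_k/r_k\to a$. In particular, $\langle x_k,z\rangle<0$ for large $k$. If $\ell(x)\ge1$ and $\langle x,z\rangle<0$, then $w(x,\eta)=(\kappa+\eta)x+h(u+a)$ has negative inner product with $z$, and is not in $K^*$. Therefore $\ell(x_k)<1$ for large $k$.

It follows that $h_k=h(x_k)\ge(r_k-1)^2$, so $r_k/h_k\to0$. Passing to a subsequence, we have

$$y_k=f(x_k)/h_k\to y=u+\sigma a\quad\text{for some }\sigma\in[0,1].$$

With $t_k=\eta_kr_k/h_k$, the conditions on $x_k$ become

$$y_k+t_kd_k\in K^*,\qquad \langle y_k+t_kd_k,\ (r_k/h_k+t_k)d_k-\alpha P_Ky_k\rangle=0 .$$

Taking the inner product of the first with $z$ shows that $\{t_k\}$ is bounded, so we may assume $t_k\to t\ge0$. Put $s=\sigma+t$ and $w=u+sa$. In the limit,

$$w\in K^*,\qquad ts=\alpha\langle w,P_Ky\rangle. \tag{3.4}$$

Here $s<1$, because $\langle w,z\rangle\ge0$.

If $t=0$, then $w=y$, and (3.4) gives $P_Ky=0$. This is impossible, since either $y=u$ or $\langle y,a\rangle>0$. If $t>0$, then $y=(t/s)u+(\sigma/s)w$. By $(P_3)$, Remark 3.1 and (3.2),

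$$\alpha\langle w,P_Ky\rangle\ge\frac{\alpha t}{s}\big(\|P_Ku\|^2+s\langle a,P_Ku\rangle\big)\ge\alpha t\langle a+u,P_Ku\rangle>t>ts,$$

contrary to (3.4). Thus $f$ has no $\alpha$-EFE, and the problem is feasible by Lemma 2.1. □

THEOREM 3.2. *Let $K\subset R^n$, and let $\theta$ be the largest angle between two nonzero vectors of $K$.*

(i) *If $K\subseteq K^*$, then $\tau(K)=+\infty$. Otherwise $\pi/2<\theta<\pi$ and $\tau(K)\le\tan^2\theta$.*

(ii) *If $K=\{x:\langle x,e\rangle\ge\|x\|\cos(\theta/2)\}$, with $\|e\|=1$ and $\pi/2<\theta<\pi$, then $\tau(K)=\tan^2\theta$.*

(iii) *If a proper exposed face of $K$ contains two vectors with negative inner product, then $\tau(K)=0$. For polyhedral $K$ the converse also holds.*

*Proof.* (i) If $K\subseteq K^*$, there is no obtuse pair. Otherwise, choose unit vectors $a,b\in K$ with $\langle a,b\rangle=c=\cos\theta$. Since $K$ is pointed, $-1<c<0$. We use the optimality condition for such pairs (cf. [7]). For $z\in K$ and $\varepsilon\ge0$,

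$$\langle b,a+\varepsilon z\rangle\ge c\|a+\varepsilon z\|,$$

with equality at $\varepsilon=0$. Differentiating there gives $u=b-ca\in K^*$. Also $u\in K$, $\langle a,u\rangle=0$ and $\|u\|^2=1-c^2$.

For $t>(1-c^2)/|c|$ we have $\langle ta+u,b\rangle<0$. So $(ta,u)$ is obtuse, and $\tau(K)\le t^2/(1-c^2)$. Letting $t$ decrease to $(1-c^2)/|c|$ proves (i).

(ii) The dual cone is circular with axis $e$ and half-aperture $(\pi-\theta)/2$. Thus $K^*\subseteq K$, and the quotient in Definition 3.1 is $\|a\|^2/\|u\|^2$. For a complementary pair of nonzero vectors,

$$\pi/2=\angle(a,u)\le\angle(a,e)+\angle(e,u)\le\theta/2+(\pi-\theta)/2=\pi/2 .$$

Hence $e$ lies in the quadrant generated by $a$ and $u$, and $\angle(e,u)=(\pi-\theta)/2$. Consequently the pair is obtuse if and only if $\arctan(\|a\|/\|u\|)>\pi-\theta$. This proves (ii).

(iii) Let the face be $K\cap u^\perp\ne K$, where $u\in K^*$. Then $P_Ku\ne0$. If $a$ and $z$ lie in this face and $\langle a,z\rangle<0$, then $(ta,u)$ is obtuse for every $t>0$. Letting $t\to0$ gives $\tau(K)=0$.

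Conversely, let $K$ be polyhedral, and suppose that no facet contains two vectors with negative inner product. Projecting $u$ onto the span of $K$ changes neither obtuseness nor $P_Ku$ nor the quotient, so we may assume that $K$ has interior points. Let $u_1,\dots,u_m$ be the unit inner normals of the facets, and let $z_1,\dots,z_l$ be unit generators of $K$. Let $\delta$ be the least positive number among the $\langle u_j,z_i\rangle$.

Take an obtuse pair $(a,u)$ with $u\ne0$, and write $u=\sum c_ju_j$ with $c_j\ge0$. Some $c_j$ is at least $\|u\|/m$, and $a$ lies in the corresponding facet. Choose $z_i$ with $\langle a+u,z_i\rangle<0$. Then $\langle a,z_i\rangle<0$, so $z_i$ is outside that facet, and

$$\delta\|u\|/m\le\langle u,z_i\rangle<\|a\| .$$

Thus $\langle a+u,P_Ku\rangle\le(1+m/\delta)(m/\delta)\|a\|^2$, and $\tau(K)>0$. □

For instance, take the cone $\{(t,\xi)\in R\times R^m:t\ge\|\xi\|_\infty\}$, generated by the vectors $(1,\pm1,\dots,\pm1)$. The least inner product of two generators is $1-m$, and within a facet it is $3-m$. So $\tau(K)$ is infinite for $m=1$, finite and positive for $m=2,3$, and zero for $m\ge4$.

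EXAMPLE 3.1. Consider the example of [2, 3], where $K=R^2_+$ and

$$f(x)=(-x_1+x_2-2,\ x_1+x_2+1).$$

The point $(0,2)$ is feasible. There is no solution, since $f_2>0$ forces $x_2=0$, and then $f_1<0$. For any $\alpha\ge0$ and $r>0$, the equation

$$(1+\eta)r(\eta r-r-2)=\alpha(r+1)^2$$

has a root $\eta\ge1+2/r$, and $(r,0)$ is $\alpha$-exceptional with this multiplier. So the second assertion of [2, Theorem 3.2] fails for this example. By Theorems 3.1 and 3.2, it fails for every feasible but unsolvable problem on a cone with $K\subseteq K^*$.

We next show that the functions which exist above the threshold cannot belong to two standard classes. A function $f$ is *$K^*$-concave* on $K$ if $\langle f(\cdot),z\rangle$ is concave on $K$ for every $z\in K$; every affine function has this property. It is *pseudomonotone* on $K$ if, for $x,z\in K$, the inequality $\langle f(x),z-x\rangle\ge0$ implies $\langle f(z),z-x\rangle\ge0$.

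THEOREM 3.3. *Let $K\subset R^n$ and $\alpha\ge0$, and let $f$ be continuous and either $K^*$-concave or pseudomonotone on $K$. If $f$ has no $\alpha$-EFE, then $f$ has no EFE, and $NCP(f,K,R^n)$ is solvable.*

*Proof.* Since $K$ is pointed, $K^*$ has an interior point. By $(P_1)$, its projection onto $K$ is again interior to $K^*$. So there is a unit vector $e\in K\cap\operatorname{int}K^*$. The sets $B_\rho=\{x\in K:\langle e,x\rangle=\rho\}$ are compact and convex. Choose $\rho_0>0$ such that $B_\rho$ contains no $\alpha$-exceptional point when $\rho\ge\rho_0$.

We claim that for all $\rho\ge\rho_0$ and $\lambda\ge0$ there are $x\in B_\rho$ and $\sigma\ge0$ with

$$x=P_K[x-w(x,\lambda)]+\sigma e,\qquad w(x,\lambda)\in K^*,\qquad \varphi(x,\lambda)\ge0. \tag{3.5}$$

(Adding a multiple of $e$ is a familiar device from fixed point theory in cones.) Choose $N>\lambda$ such that $\varphi>0$ on $B_\rho\times[N,\infty)$. For $(x,\xi)\in B_\rho\times[\lambda,N]$, put

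$$p=P_K[x-w(x,\xi)],\quad m=\max\{1,\langle e,p\rangle/\rho\},\quad \sigma=(\rho-\langle e,p\rangle)^+,\quad \eta=\xi+m-1 .$$

The continuous function

$$(x,\xi)\mapsto\big(p/m+\sigma e,\ P_{[\lambda,N]}(\xi-\varphi(x,\eta))\big)$$

maps $B_\rho\times[\lambda,N]$ into itself. By Brouwer's theorem it has a fixed point. There $p=mx-\sigma e$, because $\sigma>0$ implies $m=1$. Hence, by $(P_1)$,

$$w(x,\eta)=\big(p-[x-w(x,\xi)]\big)+\sigma e\in K^*.$$

The choice of $N$ excludes $\xi=N$. So $\varphi(x,\eta)\ge0$, with equality if $\xi>\lambda$. As $x$ is not $\alpha$-exceptional, we must have $\xi=\lambda$. If $m>1$, then $p=mx$, and $x$ is exceptional with multiplier $\eta$. By (2.2) we would have $\varphi(x,\eta)=0$, which is again impossible. Thus $m=1$ and $\eta=\lambda$, proving (3.5).

Let $f$ be $K^*$-concave, and suppose that $x_0\in B_\rho$, $\rho\ge\rho_0$, is exceptional with multiplier $\lambda$. Take $x$ from (3.5). By concavity, $w(\cdot,\lambda)\in K^*$ on the segment $[x_0,x]\subset B_\rho$. By (2.2) and (3.5), $\varphi(\cdot,\lambda)$ vanishes somewhere on this segment. This gives an $\alpha$-exceptional point in $B_\rho$, a contradiction. So the exceptional points form a bounded set.

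Let $f$ be pseudomonotone, and take $x$ from (3.5) with $\lambda=0$. Then $x=p+\sigma e$ and $f(x)=b+\sigma e$, where $(p,b)$ is complementary. For all $z\in K$ of sufficiently large norm,

$$\langle f(x),z-x\rangle=\langle b,z\rangle+\sigma\langle e,z-x-b\rangle\ge0,$$

and therefore $\langle f(z),z-x\rangle\ge0$. We conclude by the usual argument (cf. [5, 8]). If $z$ is exceptional with multiplier $\eta$ and $\|z\|>\|x\|$, then

$$\langle f(z),z-x\rangle=-\langle w(z,\eta),x\rangle-\eta\langle z,z-x\rangle<0 .$$

So the exceptional points are again bounded. In both cases Lemma 2.1 gives a solution. □

By Theorem 3.3, Theorem A applies to no unsolvable linear problem. Full families behave differently. Recall that a matrix $M$ is *copositive* on $K$ if $\langle Mx,x\rangle\ge0$ for all $x\in K$. We write $\|M\|$ for its operator norm.

THEOREM 3.4. *Let $f(x)=Mx+q$, where $M$ is symmetric and copositive on $K\subset R^n$. Let $\alpha>0$ and $\alpha\|M\|<1$.*

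(i) *If $NCP(f,K,R^n)$ is strictly feasible, then $f$ has no full $\alpha$-EFE.*

(ii) *If $K$ is polyhedral, then $NCP(f,K,R^n)$ is feasible if and only if $f$ has no full $\alpha$-EFE.*

*Proof.* The "if" part of (ii) is Lemma 2.1. Let $\bar x\in K$ and $\bar w=f(\bar x)\in K^*$. Put $\delta=1-\alpha\|M\|$ and $r_0=\max\{1,2\alpha\|q\|/\delta\}$.

Let $x$ be fully $\alpha$-exceptional with multiplier $\eta$, and let $\|x\|\ge r_0$. Set

$$p=P_Kf(x),\qquad \gamma=\frac{\alpha}{1+\eta},\qquad y=x-\gamma p .$$

By definition,

$$y\in K,\qquad \langle f(x),y\rangle=-\eta\langle x,y\rangle. \tag{3.6}$$

Since $\gamma\|p\|\le\alpha(\|M\|\|x\|+\|q\|)\le(1-\delta/2)\|x\|$, we have

$$\langle x,y\rangle\ge\frac\delta2\|x\|^2,\qquad \frac\delta2\|x\|\le\|y\|\le2\|x\|. \tag{3.7}$$

From (3.6) and (3.7), $\eta\le4(\|M\|+\|q\|)/\delta$. Hence $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$ independent of $x$ and $\eta$.

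Now $f(x)=My+M(\gamma p-\bar x)+\bar w$. By symmetry and copositivity,

$$\langle f(x),y\rangle\ge\langle\gamma p-\bar x,My\rangle+\langle\bar w,y\rangle. \tag{3.8}$$

Substitute $My=f(x)-q-\gamma Mp$. By $(P_2)$, $\langle p,f(x)\rangle=\|p\|^2$ and $\langle\bar x,f(x)\rangle\le\langle\bar x,p\rangle$. Since $\gamma\|M\|\le1-\delta$, we obtain

$$\langle\gamma p-\bar x,My\rangle\ge\gamma_0\delta\|p\|^2-(2\|\bar x\|+\alpha\|q\|)\|p\|-\|\bar x\|\|q\|\ge-C,$$

where $C$ is independent of $x$ and $\eta$. Together with (3.6)–(3.8), this yields

$$\frac\delta2\,\eta\|x\|^2+\langle\bar w,y\rangle\le C, \tag{3.9}$$

and both terms on the left are nonnegative.

If $\bar w\in\operatorname{int}K^*$, then (3.9) bounds $\|y\|$, and (3.7) bounds $\|x\|$. This proves (i).

Let $K$ be polyhedral. The set $\Gamma$ of complementary pairs is the union of the finitely many polyhedral cones $F\times(K^*\cap F^\perp)$, where $F$ is a face of $K$. For $\eta>0$, let $E(\eta)$ be the set of $(x,p)\in R^{2n}$ such that

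$$(p,\,p-f(x))\in\Gamma,\qquad ((1+\eta)x-\alpha p,\ f(x)+\eta x)\in\Gamma .$$

By $(P_1)$, these conditions say that $p=P_Kf(x)$ and, if $x\ne0$, that $x$ is fully $\alpha$-exceptional with multiplier $\eta$. The set $E(\eta)$ is a finite union of polyhedra

$$E_j(\eta)=\{\zeta\in R^{2n}:(A_j+\eta B_j)\zeta\le b_j\},$$

with $A_j,B_j,b_j$ independent of $\eta$. By (3.9), each $E_j(\eta)$ is bounded.

Suppose that a full $\alpha$-EFE exists. Then, for some $j$, there are $(x_k,p_k)\in E_j(\eta_k)$ with $\|x_k\|\to\infty$. By (3.9), $\eta_k\to0$. We may replace $(x_k,p_k)$ by a vertex of $E_j(\eta_k)$ at which the convex function $\|x\|$ is largest. Along a subsequence, these vertices are determined by the same $2n$ linearly independent rows.

By Cramer's rule, $x_k=X(\eta_k)$ for a single vector $X$ of rational functions. As $\|X(\eta_k)\|\to\infty$, some component of $X$ has a pole at $0$. Therefore $\|x_k\|\ge c/\eta_k$ for some $c>0$ and all large $k$. Then $\eta_k\|x_k\|^2\to\infty$, contrary to (3.9). □

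The class in Theorem 3.4 does contain unsolvable problems.

THEOREM 3.5. *Let $K\subset R^n$ have dimension at least two, and let $\alpha_0>0$. There is a strictly feasible but unsolvable problem with $f(x)=Mx+q$, where $M$ is symmetric and copositive on $K$, such that $f$ has an $\alpha$-EFE for every $\alpha\ge0$ and no full $\alpha$-EFE for $0<\alpha\le\alpha_0$.*

*Proof.* Choose a unit vector $a$ in the relative boundary of $K$, and a nonzero $u\in K^*\cap\operatorname{span}K$ with $\langle a,u\rangle=0$. Then $-u\notin K^*$. Write $x'=x-\langle a,x\rangle a$, and put

$$Mx=\langle a,x\rangle u+\langle u,x\rangle a+Lx',\qquad q=-a .$$

The matrix $M$ is symmetric, $Ma=u$, and

$$\langle Mx,x\rangle=2\langle a,x\rangle\langle u,x\rangle+L\|x'\|^2 .$$

Since $-a\notin K$, we have $x'\ne0$ on the compact set of unit vectors $x\in K$ with $\langle a,x\rangle\le0$. Choose $L>0$ so large that $\langle Mx,x\rangle>0$ on this set. Then $M$ is copositive, and its quadratic form vanishes in $K$ only on the ray $R_+a$.

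If the problem were not strictly feasible, separating $f(K)$ from $\operatorname{int}K^*$ would give a nonzero $z\in K$ with $-Mz\in K^*$. Then $\langle Mz,z\rangle\le0$, so $z$ is a positive multiple of $a$. This gives $-u\in K^*$, a contradiction.

If $x$ is feasible, then $\langle u,x\rangle-1=\langle f(x),a\rangle\ge0$, so $x\notin R_+a$. We have

$$\langle f(x),x\rangle=\langle Mx,x\rangle-\langle a,x\rangle=\langle a,x\rangle(2\langle u,x\rangle-1)+L\|x'\|^2 .$$

The first expression is positive if $\langle a,x\rangle\le0$, and the second is positive if $\langle a,x\rangle>0$. Hence there is no solution.

Finally, multiply $f$ by a small positive constant so that $\alpha_0\|M\|<1$, and apply Theorems 3.3 and 3.4(i). □

EXAMPLE 3.2. None of the following four hypotheses of Theorem 3.4 can be omitted.

(a) *The bound on $\alpha$.* Let $K=R_+$, $f(x)=x+1$ and $\alpha\ge1$. Every $x>0$ is fully $\alpha$-exceptional, with $\eta=\alpha-1+\alpha/x$.

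(b) *Copositivity.* Let $K=R_+$ and $f(x)=1-x$. Every $x>1$ is fully $\alpha$-exceptional, with $\eta=1-1/x$.

(c) *Symmetry.* Let $K=R^3_+$ and $f(x)=(x_2-2x_3-1,\ x_1+1,\ 2x_1+1)$. Then $\langle Mx,x\rangle=2x_1x_2$, and $(0,2,0)$ is strictly feasible. Given $r>0$, choose $\eta>0$ with $\eta r=1+\gamma(3r+1)$, where $\gamma=\alpha/(1+\eta)$. The point $(r,\gamma(r+1),\gamma(2r+1))$ is fully $\alpha$-exceptional.

(d) *Polyhedrality in* (ii). Let $K=K^*=\{x\in R^3:x_1,x_2\ge0,\ 2x_1x_2\ge x_3^2\}$ and $f(x)=(1,0,x_3-1)$. The feasible points are the points of $K$ with $x_3=1$, and there $f(x)=(1,0,0)$. A vector of $K$ orthogonal to $(1,0,0)$ has third coordinate zero. Thus the conclusion of Lemma 2.1 fails, and a full $\alpha$-EFE exists for every $\alpha$.

We finally turn to Hilbert space, where the parameter $\alpha$ has no effect.

THEOREM 3.6. *Let $K$ be a closed pointed convex cone in a Hilbert space $H$. Let $f(x)=x/\beta-T(x)$, where $T$ is completely continuous, and let $0\le\alpha<\beta$. Then the $(\alpha,\beta)$-EFE of $f$ are precisely its ordinary EFE. In particular, if $f$ has no $(\alpha,\beta)$-EFE, then $NCP(f,K,H)$ is solvable.*

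*Proof.* Let $x\in K$ and $t>0$. Put

$$X=(1+t)x,\qquad y=\beta T(x),\qquad p=P_Ky,\qquad \gamma=\alpha/\beta\in[0,1).$$

Then $w=tx+\beta f(x)=X-y$, and (2.1) says that $w\in K^*$ and $\langle w,X-\gamma p\rangle=0$. Since $w=(X-p)+(p-y)$ and $\langle p-y,p\rangle=0$,

$$\langle w,X-\gamma p\rangle=(1-\gamma)\langle w,X\rangle+\gamma\|X-p\|^2+\gamma\langle p-y,X\rangle .$$

If $w\in K^*$, all three terms are nonnegative. So (2.1) implies that $(X,w)$ is complementary. Conversely, if $(X,w)$ is complementary, then $X=p$ by $(P_1)$, and (2.1) holds.

Thus, for $x\ne0$, condition (2.1) says exactly that $x$ is exceptional with multiplier $t/\beta$. It is also equivalent to $(1+t)x=P_K(\beta T(x))$. If there is no $(\alpha,\beta)$-EFE, Schaefer's theorem gives a point $x=P_K(\beta T(x))$, which solves the problem by $(P_1)$. □

## References

1. Cottle, R.W., Pang, J.S. and Stone, R.E. (1992), *The Linear Complementarity Problem*, Academic Press, New York.
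2. Huang, N.J., Gao, C.J. and Huang, X.P. (2003), Exceptional family of elements and feasibility for nonlinear complementarity problems, *J. Global Optim.* 25: 337–344.
3. Isac, G. (2000), Exceptional families of elements, feasibility and complementarity, *J. Optim. Theory Appl.* 104: 577–588.
4. Isac, G., Bulavski, V. and Kalashnikov, V. (1997), Exceptional families, topological degree and complementarity problems, *J. Global Optim.* 10: 207–225.
5. Isac, G. and Kalashnikov, V.V. (2001), Exceptional family of elements, Leray–Schauder alternative, pseudomonotone operators and complementarity, *J. Optim. Theory Appl.* 109: 69–83.
6. Isac, G. and Németh, S.Z. (2008), REFE-acceptable mappings: necessary and sufficient condition for the nonexistence of a regular exceptional family of elements, *J. Optim. Theory Appl.* 137: 507–520.
7. Iusem, A. and Seeger, A. (2005), On pairs of vectors achieving the maximal angle of a convex cone, *Math. Program.* 104: 501–523.
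8. Karamardian, S. (1976), Complementarity problems over cones with monotone and pseudomonotone maps, *J. Optim. Theory Appl.* 18: 445–454.
9. Megiddo, N. (1977), A monotone complementarity problem with feasible solutions but no complementary solutions, *Math. Program.* 12: 131–132.
10. Moreau, J.J. (1962), Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires, *C. R. Acad. Sci. Paris* 255: 238–240.
11. Németh, S.Z. (2026), Characterizations of subdual cones via scalar monotonicity and applications to complementarity problems, arXiv:2608.21005.
12. Schaefer, H. (1955), Über die Methode der a priori-Schranken, *Math. Ann.* 129: 415–416.
13. Smith, T.E. (1984), A solution condition for complementarity problems: with an application to spatial price equilibrium, *Appl. Math. Comput.* 15: 61–69.
14. Zhong, R.Y., Wang, X.G. and Fan, J.H. (2013), Feasibility of set-valued implicit complementarity problems, *J. Inequal. Appl.* 2013: 284.
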